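# The Price of Convergence for Re-Tuned Source Weights in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with few target samples can benefit from mixing each Bellman backup with that of a biased simulator. The best mixing weight depends on the value function being backed up, which suggests re-tuning it at every iteration. We ask whether the iteration then converges, and how much accuracy must be sacrificed to ensure that it does. We show that the closed-form optimal weight of Chen et al. (2026) can oscillate forever at any discount factor $\gamma$. For rules that compute weights from the standardized disagreement between the two backups, we find the exact critical discount factor. We then identify the best convergent rule in the large-sample limit. James–Stein weights remove almost all excess temporal difference (TD) error when the source is correct, and never exceed the target-only error bound. Convergent rules with the same safety remove at most a fraction $(1+o(1))\sqrt{8(1-\gamma)/\pi}$, as $\gamma\to1$ and the number of state-action pairs grows. An explicit rule attains this constant. If all pairs share one weight, the best fraction has order $(1-\gamma)\log\frac1{1-\gamma}$.

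## 1 Introduction

Offline RL learns from a fixed dataset, and its Bellman backups are noisy when that dataset is small. A simulator provides backups with no noise but unknown bias. Chen et al. (2026) combine the two with a weight $\lambda$. They bound the resulting TD error using a variance $\varsigma$ and a dynamics gap $\xi$, and under matched sampling their bound is minimized at $\lambda^*=\varsigma/(\varsigma+\xi)$.

Both $\varsigma$ and $\xi$ are functions of the current iterate $Q^k$, whereas the convergence analysis in that work keeps $\lambda$ fixed. Using the optimal weight at each step therefore creates a feedback loop: the values determine the weight, and the weight determines the next values. This paper asks which weighting rules remain convergent under this feedback, and how much those rules can gain from the source.

### 1.1 Related Work

**Reinforcement learning with a biased source.** Statistical guarantees under shifted dynamics appear in Qu et al. (2024) and Luo et al. (2026). Weighting by agreement of backups is also used in practice. VGDF (Xu et al., 2023) filters source transitions using the current critic, and TABB (Liu and Long, 2026) down-weights them according to a Bellman mismatch. Their analyses bound the effect of a given mismatch, and do not address the feedback studied here.

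**Stability of modified Bellman operators.** Gordon (1995) showed that averaging approximators preserve the convergence of value iteration, while approximators that exaggerate differences can destroy it. Littman and Szepesvári (1996) use nonexpansiveness as a general sufficient condition, and Asadi and Littman (2017) exhibit multiple fixed points for Boltzmann backups. Our Theorem 2 follows Gordon's idea of converting an expansion into a counterexample. The condition we obtain is tight, which lets us compute its statistical cost.

**Combining biased and unbiased estimators.** For a single backup the problem is classical. Shrinkage gives large gains at no worst-case cost in high dimension (James and Stein, 1961; Green and Strawderman, 1991). In one dimension there is a trade-off (Hodges and Lehmann, 1952; Bickel, 1983; Armstrong et al., 2024), for which the limited translation rule of Efron and Morris (1971) is a good approximate solution. We use the risk identity of Stein (1981), who also truncated shrinkage at an order statistic, and the differential inequality method of Hodges and Lehmann (1951). We know of no earlier solution under a convergence constraint.

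### 1.2 Main Contributions

- The oracle weight $\lambda^*(Q^k)$ can fail to converge, with high probability, at every discount factor (Theorem 1).
- One explicit quantity determines the critical discount factor of a weighting rule (Theorem 2).
- We find the trade-off between gain and negative transfer for convergent rules, with the sharp leading constant and a rule that attains it (Theorems 3 and 4).
- We determine the further cost of sharing one weight across all state-action pairs (Theorem 5).

## 2 Re-Balancing Target and Source Backups

Consider a tabular Markov decision process with $d\ge2$ state-action pairs indexed by $i$, known rewards $r$, and discount factor $\gamma\in(0,1)$. Episodes may end in an additional terminal state $\dagger$. Write $V_Q(s)=\max_aQ(s,a)$ and $V_Q(\dagger)=0$.

Let $P$ be the target kernel and $P'$ the known source kernel. Let $\hat P$ be the empirical kernel from $n$ independent target transitions per pair. The three backups are
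$$\mathcal BQ=r+\gamma PV_Q,\qquad \mathcal B'Q=r+\gamma P'V_Q,\qquad \hat{\mathcal B}Q=r+\gamma\hat PV_Q .$$
Pairs are weighted uniformly in both domains, which is the case $\beta_l=\beta_u=1$ of Chen et al. (2026). Their update (Proposition 1 there) and optimal weight (Corollary 2 there) are
$$Q^{k+1}=(1-\lambda)\hat{\mathcal B}Q^k+\lambda\mathcal B'Q^k,\qquad \lambda^*(Q)=\frac{\varsigma(Q)}{\varsigma(Q)+\xi(Q)},\tag{1}$$
where
$$\varsigma(Q)=\frac{\gamma^2}{n}\max_i\operatorname{Var}_{P_i}(V_Q),\qquad \xi(Q)=\|\mathcal BQ-\mathcal B'Q\|_\infty^2 .$$
Their performance measure, the excess TD error, equals $\|Q^{k+1}-\mathcal BQ^k\|_2^2/d$. Their Theorem 2 bounds its expectation by $\varsigma$ when $\lambda=0$.

The observable counterparts of the gap and the noise level are
$$u(Q)=\hat{\mathcal B}Q-\mathcal B'Q,\qquad \hat\sigma(Q)=\frac{\gamma}{\sqrt n}\max_i\sqrt{\operatorname{Var}_{\hat P_i}(V_Q)} .$$
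A *rule* is any map $\lambda:\mathbb R^d\to[0,1]^d$. It assigns source weight $\lambda_i(z)$ to pair $i$, where $z=u/\hat\sigma$. Each weight may thus depend on the disagreement at every pair. The rule is *shared* if all the $\lambda_i$ coincide.

We identify a rule with the map $\psi_i(z)=\lambda_i(z)z_i$. The re-tuned iteration is $Q^{k+1}=\mathcal TQ^k$, where
$$\mathcal TQ=\hat{\mathcal B}Q-\Psi(u(Q),\hat\sigma(Q)),\qquad \Psi(u,\sigma)=\sigma\psi(u/\sigma).\tag{2}$$
A rule is *regular*, with constant $K$, if $\|\Psi(u,\sigma)-\Psi(u,\tilde\sigma)\|_\infty\le K|\sigma-\tilde\sigma|$ for all $u$ and all $\sigma,\tilde\sigma>0$. For regular rules we define $\Psi(u,0)$ by continuity, and otherwise we set it to zero. None of our impossibility results assumes regularity.

## 3 Convergence and Performance Guarantees

We first show that exact knowledge of $\varsigma$ and $\xi$ does not prevent instability.

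**Theorem 1 (Oscillation of the Optimal Weight).** *Let $\gamma,\delta\in(0,1)$ and $\kappa\in(0,1]$. There is an integer $A$ such that, for all large $n$, some problem with four nonterminal states and $A$ actions has the following properties. The source and target differ at one pair, by $\kappa$ in total variation. With probability at least $1-\delta$, iteration (1) with $Q^0=0$ and $\lambda=\lambda^*(Q^k)$ satisfies*
$$\lambda^*(Q^k)\le1/50\quad\text{for odd }k,\qquad \lambda^*(Q^k)\ge4/5\quad\text{for even }k\ge2,$$
*and its greedy policy alternates forever between optimal and suboptimal.*

*Proof.* See Appendix A.1. ∎

The oscillation has the size of the statistical error, so it is compatible with convergence to a neighborhood. That error, however, is exactly what the weight is meant to reduce. To find rules that do converge, we use one assumption.

**Assumption 1.** *For a given $\kappa\in(0,1]$, we have $\operatorname{TV}(\hat P_i,P_i')\le\kappa$ for all $i$.*

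This can be checked from the data, and $\kappa=1$ imposes no restriction. Given $(\gamma,\kappa)$, call a rule *convergent* if, for all sufficiently large $n$, the following holds: for every problem with $d$ pairs and every dataset satisfying Assumption 1, the iterates of (2) converge to a limit independent of $Q^0$.

For $z\ne\tilde z$, put $\Delta z=\tilde z-z$ and $\Delta\psi=\psi(\tilde z)-\psi(z)$. Under constant weights, $\Delta\psi_i$ lies between $0$ and $\Delta z_i$. We measure violations of this property by
$$\omega^+=\max_i\big(\Delta\psi_i-\max\{\Delta z_i,0\}\big)_+,\qquad \omega^-=\max_i\big(\min\{\Delta z_i,0\}-\Delta\psi_i\big)_+ .$$
Define the *overshoot* $\omega$ and the *budget* $\varepsilon$ by
$$\omega(\psi)=\sup_{z\ne\tilde z}\frac{\omega^++\omega^-}{\|\Delta z\|_\infty},\qquad \varepsilon=\frac{1-\gamma}{\gamma\kappa}.\tag{3}$$
Finite overshoot implies that $\psi$ is Lipschitz. Finally, let $\|Q\|_{\rm sp}$ be the length of the smallest interval containing $0$ and all entries of $Q$. This is a norm.

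**Theorem 2 (Critical Discount Factor).**

*(i) Under Assumption 1, the operator $\mathcal T$ of a regular rule is Lipschitz in $\|\cdot\|_{\rm sp}$ with constant $\gamma(1+\kappa\omega(\psi)+K/\sqrt n)$. Hence the rule is convergent if $\omega(\psi)<\varepsilon$.*

*(ii) Let $\psi$ be any rule with $\omega(\psi)>\varepsilon$. For infinitely many $n$, there are a problem and a dataset satisfying Assumption 1 for which $\mathcal T$ has two distinct fixed points.*

*Proof.* See Appendix A.2. ∎

The critical discount factor of a regular rule is therefore exactly $1/(1+\kappa\omega(\psi))$. Because part (ii) concerns fixed points, smaller step sizes do not repair the failure.

We turn to accuracy. For $\theta\in\mathbb R^d$, $v\in[0,1]^d$ and $Y\sim N(0,\operatorname{diag}v)$, define
$$R(\theta,v)=\frac1d\,\mathbb E\|Y-\psi(\theta+Y)\|_2^2 .$$

**Proposition 1.** *Let $\psi$ be continuous. Fix $r,P,Q$ with $\varsigma(Q)>0$, and set $v_i=\operatorname{Var}_{P_i}(V_Q)/\max_j\operatorname{Var}_{P_j}(V_Q)$. Let the source vary with $n$ so that $(\mathcal BQ-\mathcal B'Q)/\sqrt{\varsigma(Q)}\to\theta$. Then*
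$$\frac{\mathbb E\|\mathcal TQ-\mathcal BQ\|_2^2}{d\,\varsigma(Q)}\longrightarrow R(\theta,v).$$
*Suppose further that $Q$ is the target's optimal $Q^*$, that $P'-P=O(n^{-1/2})$, and that $Q_n$ is a fixed point of $\mathcal T$ for each dataset. Then $\mathbb E\|Q_n-\mathcal BQ_n\|_2^2/(d\,\varsigma(Q^*))$ has the same limit. Every $(\theta,\mathbf 1)$ arises in this way.*

*Proof.* See Appendix A.3. ∎

Thus $R$ describes both a single backup and the final iterate, with data reuse accounted for. Define the *gain* and the *harm* of a rule by
$$G(\psi)=1-R(0,\mathbf 1),\qquad H(\psi)=\sup_{\theta,v}R(\theta,v)-1 .$$
The gain is the fraction of excess TD error removed when the source is correct and the variances are equal. The harm is the worst relative increase over the target-only bound $\varsigma$. Ignoring the source gives $G=H=0$. James–Stein weights give $G\ge1-4/d$ and $H\le0$ (Section 4), so without a convergence requirement there is essentially no trade-off.

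For $X\sim N(0,1)$, let
$$g(c)=1-\mathbb E(|X|-c)_+^2 .$$
Since $g'(c)=2\mathbb E(|X|-c)_+$, the function $g$ is increasing and concave, with $g(0)=0$ and $g'(0)=\sqrt{8/\pi}$.

**Theorem 3 (The Price of Convergence).** *Let $\varepsilon\le1$ and $h\ge0$. Every convergent rule with $H(\psi)\le h$ satisfies*
$$G(\psi)\le g\Big(\sqrt{h+(1+7/d)\varepsilon}\Big)+8\varepsilon\sqrt{\log(e/\varepsilon)} .$$

*Proof.* See Appendix A.4. ∎

We now construct a matching rule. Let $c=\sqrt{h+\varepsilon}$, and let $f$ solve $2f'=h-f^2$ on $[0,\infty)$ with $f(0)=c$. For $h=0$ this gives $f(x)=2/(x+2/\sqrt\varepsilon)$. Choose $\nu\in(0,1/2]$ with $\nu^3d\ge3$, and put $k_\nu=\lfloor\nu^3d/3\rfloor$. Let $\tau$ be the $k_\nu$-th largest of $|z_1|,\dots,|z_d|$, and define
$$\psi_i(z)=\operatorname{sgn}(z_i)\min\{|z_i|,\Theta_i\},\qquad \Theta_i=(1-\nu)f\big(\nu\tau+(\tau-|z_i|)_+\big).\tag{4}$$
This rule moves each target backup toward the source by at most $\Theta_i\hat\sigma$. The allowance shrinks slowly as overall disagreement grows.

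**Theorem 4 (A Matching Rule).** *For $\varepsilon\le1$ and $h\ge0$, rule (4) has $H(\psi)\le h$ and*
$$G(\psi)\ge(1-\nu)\,g(c)-2\varepsilon\sqrt{\log(9/\nu^3)} .$$
*Under Assumption 1, its operator has Lipschitz constant at most $1-\nu^2(1-\gamma)+2c/\sqrt n$ in $\|\cdot\|_{\rm sp}$. In particular, the rule is convergent.*

*Proof.* See Appendix A.5. ∎

**Corollary 1.** *Let $G^*$ be the supremum of the gain over convergent rules with harm at most $h$. Uniformly over $h\ge0$, $d\ge24$ and $\varepsilon\le1/4$,*
$$G^*=g\big(\sqrt{h+\varepsilon}\big)\Big(1+O\big(d^{-1/3}+\sqrt{\varepsilon\log(1/\varepsilon)}\big)\Big).$$
*For $h=0$ and $\kappa=1$, this gives $G^*\sim\sqrt{8(1-\gamma)/\pi}$ as $\gamma\to1$ and $d\to\infty$ at arbitrary rates.*

*Proof.* Take $\nu=\max\{(3/d)^{1/3},\sqrt\varepsilon\}$ in Theorem 4 and combine it with Theorem 3. Concavity gives $g(c\sqrt{1+7/d})\le g(c)\sqrt{1+7/d}$ and $g(c)\ge g(1)\sqrt\varepsilon$. ∎

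The benefit of Stein shrinkage thus vanishes when $\kappa\gg1-\gamma$, however many pairs there are. This is also the regime in which closeness of the kernels alone says little about closeness of the values. A single weight, as in (1), gains still less.

**Theorem 5 (Shared Weights).** *Fix $d\ge4$ and $h\ge0$. Let $G^*_{\rm sh}$ be the supremum of the gain over convergent shared rules with harm at most $h$. As $\varepsilon\to0$,*
$$1-o(1)\le\frac{G^*_{\rm sh}}{\varepsilon\log\big(\sqrt{h+\varepsilon}/\varepsilon\big)}\le1+\frac2{d-3}+o(1).$$

*Proof.* See Appendix A.6. ∎

For any fixed $h>0$, the best shared gain tends to zero, while pairwise weights retain a gain of $g(\sqrt h)$, as the next section shows.

## 4 Examples

The following values are derived in Appendix A.7. The threshold $b$ is positive, and the last column takes $\kappa=1$.

| Rule | $\lambda_i(z)$ | Overshoot | Critical $\gamma$ |
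|---|---|---|---|
| Limited translation | $\min\{1,b/\lvert z_i\rvert\}$ | $0$ | $1$ |
| Pairwise plug-in for $\lambda^*$ | $1/(1+z_i^2)$ | $1/4$ | $4/5$ |
| Shared plug-in for $\lambda^*$, $d\ge3$ | $1/(1+\lVert z\rVert_\infty^2)$ | $1$ | $1/2$ |
| James–Stein, $d\ge5$ | $\min\{1,(d-4)/\lVert z\rVert_2^2\}$ | $\ge\sqrt{2d-4}$ | $\le1/(1+\sqrt{2d-4})$ |
| Hard filtering | $\mathbf 1\{\lvert z_i\rvert\le b\}$ | $\infty$ | $0$ |

The James–Stein rule has $H\le0$ and $G\ge1-4/d$, but its critical discount factor tends to zero as $d$ grows. Limited translation with $b=\sqrt h$ has $H\le h$ and $G=g(\sqrt h)$. Letting $\varepsilon\to0$ in Theorem 3 shows that it is exactly optimal, for every $d\ge2$, among rules with harm at most $h$ that converge at all discount factors.

## 5 Conclusion

Re-tuning the source weight preserves convergence only when the weight responds slowly to the values. We identified the precise constraint and the gain that it permits. The results assume equal sample sizes across pairs, and they measure TD error in the large-sample limit rather than return. The impossibility results cover rules that read the current standardized disagreement. They do not cover weights that are frozen after a pilot run, use past iterates, or inspect the kernels in further detail.

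## A Omitted Proofs

Throughout, $Z\sim N(0,I_d)$ and $X\sim N(0,1)$ are independent.

### A.1 Proof of Theorem 1

Let $b=\gamma\sqrt{2\log A/n}$. The four states are as follows.

- At $s_\pm$, every action pays $\pm1$ and terminates.
- At $s_1$, every action pays $-b$ and moves to $s_+$ or $s_-$ with equal probability.
- At $s_0$, action 1 pays $0$. It moves to $s_1$ in the target. In the source it terminates with probability $\kappa$ and otherwise moves to $s_1$. The other actions pay $-\gamma b/2$ and terminate.

Since $Q^*(s_0,1)=-\gamma b$, a policy is optimal exactly when it avoids action 1 at $s_0$.

Let $\bar X_a$ be the mean of the $n$ signs observed at $(s_1,a)$. Set $m=\kappa\sqrt n\,b=\gamma\kappa\sqrt{2\log A}$ and $M=\gamma\kappa\sqrt n\max_a\bar X_a$. The maximum of $A$ independent standard normals, minus $\sqrt{2\log A}$, tends to zero in probability. By the central limit theorem, we can therefore fix $A$ so that $m\ge10$ and, for all large $n$, $|M-m|\le1/4$ with probability at least $1-\delta$. We work on this event.

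Whatever the initial weight, $Q^1=r$. For $k\ge1$, put $x_k=\kappa\sqrt n\,V_{Q^k}(s_1)$. Then $\varsigma(Q^k)=\gamma^2/n$ and $\xi(Q^k)=\gamma^2x_k^2/n$, so
$$\lambda_k:=\lambda^*(Q^k)=\frac1{1+x_k^2},\qquad x_{k+1}=-m+M(1-\lambda_k),\qquad x_1=-m .$$
If $x_k\le-0.7m$, then $\lambda_k\le1/50$ and $|x_{k+1}|\le1/4+M/(0.49m^2)<1/2$. If $|x_k|\le1/2$, then $\lambda_k\ge4/5$ and $x_{k+1}\le-m+M/5\le-0.7m$. The two cases therefore alternate.

Finally, $Q^{k+1}(s_0,1)=\gamma b(1-\kappa\lambda_k)x_k/m$. This is below $-\gamma b/2$ in the first case and above it in the second. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $I$ be the smallest interval containing $0$ and the entries of $\tilde Q-Q$, and let $s$ be its length. The entries of $\Delta V=V_{\tilde Q}-V_Q$ lie in $I$. Hence the entries of $x=\gamma\hat P\Delta V$ and $y=\gamma P'\Delta V$ lie in $\gamma I$. Write $u,\sigma$ and $\tilde u,\tilde\sigma$ for the statistics at $Q$ and $\tilde Q$. Then
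$$\tilde u-u=x-y,\qquad \|x-y\|_\infty\le\gamma\kappa s,\qquad |\tilde\sigma-\sigma|\le\frac{\gamma s}{2\sqrt n}.$$
The last bound holds because standard deviation is a seminorm bounded by half the range. Decompose
$$\mathcal T\tilde Q-\mathcal TQ=\big[x-\Psi(\tilde u,\sigma)+\Psi(u,\sigma)\big]-\big[\Psi(\tilde u,\tilde\sigma)-\Psi(\tilde u,\sigma)\big].$$
The map $\Psi(\cdot,\sigma)$ has overshoot at most $\omega(\psi)$, by scaling and, at $\sigma=0$, by continuity. So entry $i$ of the first bracket lies in
$$[\min\{x_i,y_i\}-\omega^+,\ \max\{x_i,y_i\}+\omega^-],\qquad\text{where }\ \omega^++\omega^-\le\omega(\psi)\gamma\kappa s .$$
The first bracket therefore has norm at most $\gamma(1+\kappa\omega(\psi))s$. The second has norm at most $2K|\tilde\sigma-\sigma|\le\gamma Ks/\sqrt n$. Since $\gamma(1+\kappa\varepsilon)=1$, the operator is a contraction for large $n$ when $\omega(\psi)<\varepsilon$.

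**Part (ii).** We use $d$ states with one action each, and extend all vectors by zero at $\dagger$. Choose $z,\tilde z$ with $\omega^++\omega^->\varepsilon\|\Delta z\|_\infty$. Let $p$ be an index attaining $\omega^-$ if $\omega^->0$, and let $p=\dagger$ otherwise. Define $q$ likewise from $\omega^+$. Then $p\ne q$.

*Step 1: the difference of the fixed points.* For $\vartheta<1$ close to $1$, the numbers $U=\vartheta\omega^-/(1-\gamma)$ and $L=-\vartheta\omega^+/(1-\gamma)$ satisfy
$$\gamma\kappa(U-L)>\|\Delta z\|_\infty+(1-\vartheta)(\omega^++\omega^-).$$
We can therefore choose $x_i,y_i\in(\gamma L,\gamma U)$ with $x_i-y_i=\Delta z_i$, such that
$$\max\{x_p,y_p\}=\gamma U-(1-\vartheta)\omega^-\ \text{ if }p\ne\dagger,\qquad \min\{x_q,y_q\}=\gamma L+(1-\vartheta)\omega^+\ \text{ if }q\ne\dagger .$$
Set $D=x-\Delta\psi$. If $p\ne\dagger$, then $D_p=\max\{x_p,y_p\}+\omega^-=U$. If $p=\dagger$, then $D_p=0=U$. Similarly $D_q=L$.

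Let $\mu=(\delta_p-\delta_q)/(D_p-D_q)$, where $\delta_s$ denotes a point mass. The law on $\{p,q\}$ under which $D$ has mean $x_i/\gamma$ charges both points. Subtracting $\Delta z_i\mu/\gamma$ gives the law with mean $y_i/\gamma$, which also charges both points. The two laws are at total variation distance less than $\kappa$.

Move a small mass to all remaining states, including $\dagger$, adjusting the masses at $p$ and $q$ to preserve the mean. We obtain rows $\hat P_i$ with $D=\gamma\hat PD-\Delta\psi$ such that both $\hat P_i$ and $\hat P_i-\Delta z_i\mu/\gamma$ have full support.

*Step 2: perturbation.* Replace $\hat P$ by a nearby rational kernel. For $t$ near $1$, define $D^t$, $\mu^t$ and $P^t$ by
$$D^t=\gamma\hat PD^t-t\psi(\tilde z)+\psi(z),\qquad \mu^t=\frac{\delta_p-\delta_q}{D^t_p-D^t_q},\qquad P_i^t=\hat P_i-\frac{t\tilde z_i-z_i}{\gamma}\mu^t .$$
These depend continuously on $(\hat P,t)$, since $I-\gamma\hat P$ is invertible. Thus, for $t$ in a compact interval around $1$, each $P_i^t$ has full support and $\operatorname{TV}(\hat P_i,P_i^t)<\kappa$. Take $n$ to be a large multiple of the common denominator of $\hat P$, so that $\hat P$ is an empirical kernel.

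*Step 3: the fixed points.* As $d\ge2$, there is $W\ne0$ with $W_p=W_q$. It is nonconstant because $W_\dagger=0$, so we can normalize it to have $\gamma^2\max_i\operatorname{Var}_{\hat P_i}(W)=1$. Let $V=\sqrt n\,W$. Then $\hat\sigma(V)=1$, and $\hat\sigma(V+D^t)=1+O(n^{-1/2})$ uniformly in $t$. For large $n$, the intermediate value theorem gives $t$ with $\hat\sigma(V+D^t)=t$.

Pick $j$ with $W_j\ne0$ and let $\ell=(\delta_j-\delta_\dagger-D_j^t\mu^t)/W_j$. This signed measure is bounded uniformly in $t$, has total mass zero, and satisfies $\ell W=1$ and $\ell D^t=0$. Define
$$P_i'=P_i^t-\frac{z_i}{\gamma\sqrt n}\,\ell,\qquad r=V-\gamma\hat PV+\psi(z).$$
For large $n$, $P'$ is a kernel satisfying Assumption 1. Using $\mu^tW=0$ and $\mu^tD^t=1$, we get $u(V)=z$ and $u(V+D^t)=t\tilde z$. Substitution in (2) gives $\mathcal TV=V$ and $\mathcal T(V+D^t)=V+D^t$, with $D^t\ne0$. Scaling $r$, $V$ and $D^t$ by a common positive factor also ensures $\|r\|_\infty\le1$. ∎

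### A.3 Proof of Proposition 1

Write $\varsigma=\varsigma(Q)$, and set
$$Y_n=\frac{\hat{\mathcal B}Q-\mathcal BQ}{\sqrt\varsigma},\qquad \theta_n=\frac{\mathcal BQ-\mathcal B'Q}{\sqrt\varsigma},\qquad s_n=\frac{\hat\sigma(Q)}{\sqrt\varsigma}.$$
Then $Y_n$ converges in law to $Y$, and $s_n\to1$ in probability. Hence
$$(\mathcal TQ-\mathcal BQ)/\sqrt\varsigma=Y_n-\Psi(\theta_n+Y_n,s_n)$$
converges in law to $Y-\psi(\theta+Y)$. Its $i$-th entry lies between $Y_{n,i}$ and $-\theta_{n,i}$, so its fourth moments are bounded and its second moments converge.

For the second claim, let $e_n=\max_i(\|\hat P_i-P_i\|_1+\|P_i'-P_i\|_1)$. The fourth moments of $\sqrt n\,e_n$ are bounded. A fixed point satisfies $Q_n=r+\gamma\tilde PV_{Q_n}$, where each $\tilde P_i$ is a mixture of $\hat P_i$ and $P_i'$. Therefore $\|Q_n\|_\infty\le\|r\|_\infty/(1-\gamma)$ and
$$(1-\gamma)\|Q_n-Q^*\|_\infty\le\|Q_n-\mathcal BQ_n\|_\infty=O(e_n).$$
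Replacing $Q^*$ by $Q_n$ in the numerators changes $Y_n$ and $\theta_n$ by $O(\sqrt n\,e_n^2)$, and $s_n$ by $O(e_n)$. The limit law is unchanged, and the last display gives uniform integrability.

To realize $(\theta,\mathbf 1)$, fix a state $s$ and let every pair lead to $s$ or $\dagger$, with $P_i(s)=1/2$ and $P'_i(s)=(1-\theta_i/\sqrt n)/2$. Take any $Q$ with $V_Q(s)=1$, and set $r=Q-\gamma PV_Q$. ∎

### A.4 Proof of Theorem 3

By Theorem 2(ii), $\omega(\psi)\le\varepsilon$. Let $J$ be the Jacobian, at a point of differentiability, of any map with overshoot at most $\varepsilon$. For $\|x\|_\infty\le1$, definition (3) gives
$$|(Jx)_i|\le\varepsilon\ \text{ if }x_i=0,\qquad |(Jx)_i-(Jx)_l|\le\varepsilon\ \text{ if }x_i=x_l=0.\tag{5}$$
Call $\eta\in\{\pm1\}^d$ *balanced* if $|\sum_i\eta_i|\le1$. Let $c_1=\sqrt{h+(1+7/d)\varepsilon}$.

**Lemma 1.** *If $\omega(\psi)\le\varepsilon$ and $H(\psi)\le h$, then for all balanced $\eta$ and all real $t$,*
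$$m_\eta(t):=\frac1d\,\mathbb E\langle\eta,\psi(Z+t\eta)\rangle\le c_1 .$$

*Proof.* The map $\bar\psi(\theta)=\mathbb E\psi(\theta+Z)$ is smooth. Its overshoot is at most $\varepsilon$, because $\omega^++\omega^-$ is convex in $\Delta\psi$. Let $J$ be its Jacobian at $t\eta$. Gaussian integration by parts gives $J_{ii}=\mathbb E[Z_i\psi_i(Z+t\eta)]$. Expanding $R(t\eta,\mathbf 1)\le1+h$ and applying Cauchy–Schwarz yields
$$\frac2d\sum_iJ_{ii}\ge\frac1d\,\mathbb E\|\psi(Z+t\eta)\|_2^2-h\ge m_\eta(t)^2-h .$$

Let $a_i=\eta_i\sum_{j\ne i}J_{ij}\eta_j$, so that $m_\eta'=\frac1d\sum_i(J_{ii}+a_i)$. By (5), $|a_i|\le\sum_{j\ne i}|J_{ij}|\le\varepsilon$. Let $I_\pm=\{i:\eta_i=\pm1\}$. For $i\in I_+$ and $l\in I_-$, apply (5) to $\eta$ with entries $i$ and $l$ set to zero. This gives
$$a_i+a_l\ge-\varepsilon-|J_{il}|-|J_{li}| .$$
Average over $(i,l)$, writing $\bar a_\pm$ for the mean of $a_i$ over $I_\pm$:
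$$\bar a_++\bar a_-\ge-\varepsilon\Big(1+\frac1{|I_+|}+\frac1{|I_-|}\Big)\ge-\varepsilon\Big(1+\frac5d\Big).$$
It follows that
$$\frac2d\sum_ia_i=\bar a_++\bar a_-+\frac{|I_+|-|I_-|}{d}(\bar a_+-\bar a_-)\ge-\varepsilon\Big(1+\frac7d\Big).$$
Hence $2m_\eta'\ge m_\eta^2-c_1^2$ everywhere. If $y=m_\eta-c_1$ were positive at some point, it would stay positive afterward and satisfy $2y'\ge y^2$. Then $(1/y)'\le-1/2$ on a half-line, which is impossible. ∎

We now transfer this bound to $\theta=0$. Fix $t\ge0$, and let $\eta$ be uniform on the balanced vectors and independent of $Z$. Each $\eta_i$ is a fair sign. By Lemma 1, the $2d$ numbers
$$b_i^\pm=\pm\mathbb E[\psi_i(Z+t\eta)\mid\eta_i=\pm1]$$
have average at most $c_1$.

Let $Z^{i,x}$ be $Z$ with entry $i$ replaced by $x$, and let $\phi_i(x)=\mathbb E\psi_i(Z^{i,x})$. Applying (3) to the points $Z^{i,x}$ and $Z+t\eta$ gives
$$\eta_i\psi_i(Z^{i,x})\le\eta_i\psi_i(Z+t\eta)+(|Z_i-x|-t)_++\varepsilon(t+|Z_i-x|).$$
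Let $\zeta(x)$ be the expectation of the last two terms. It is an even function, and $\pm\phi_i(x)\le b_i^\pm+\zeta(x)$. Condition on $Z_i$, split according to its sign, and use convexity:
$$\begin{aligned}R(0,\mathbf 1)&\ge\frac1d\sum_i\mathbb E(X-\phi_i(X))^2\ge\frac1{2d}\sum_{i,\pm}\mathbb E\big(|X|-b_i^\pm-\zeta(X)\big)_+^2\\&\ge\mathbb E\big(|X|-c_1-\zeta(X)\big)_+^2\ge1-g(c_1)-2\|\zeta(X)\|_{L^2}.\end{aligned}$$
We have $Z_i-X\sim N(0,2)$, and $\mathbb E(|X|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. Therefore
$$\|\zeta(X)\|_{L^2}\le\sqrt2\,e^{-t^2/8}+\varepsilon(t+\sqrt2).$$
For $t=\sqrt{8\log(1/\varepsilon)}$, this is at most $4\varepsilon\sqrt{\log(e/\varepsilon)}$. ∎

### A.5 Proof of Theorem 4

**Lemma 2.** *Let $\psi$ be Lipschitz, and put $S_i=(1-2\partial_i\psi_i)_++\psi_i^2$. If $\sum_iS_i\le d(1+h)$ almost everywhere, then $H(\psi)\le h$.*

*Proof.* If all $v_i>0$, Gaussian integration by parts gives Stein's identity
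$$dR(\theta,v)=\sum_i\mathbb E\big[v_i(1-2\partial_i\psi_i)+\psi_i^2\big],$$
with all functions evaluated at $\theta+Y$. The $i$-th integrand is at most $S_i$. General $v$ follows by continuity. ∎

Put $\alpha=1-\nu$. The differential equation gives $\sqrt h<f\le c$ and $0<-f'\le\varepsilon/2$. Also $(1/f)'=(1-h/f^2)/2$ is nonincreasing, so $1/f$ is positive and concave. Consequently,
$$x\mapsto xf(x)\text{ is nondecreasing, that is, }-xf'(x)\le f(x).\tag{6}$$

*Convergence.* Regard $\psi_i$ as a function of two variables $z_i$ and $\tau$. It is nondecreasing and 1-Lipschitz in $z_i$, and it is $(1-\nu^2)\varepsilon/2$-Lipschitz in $\tau$. Order statistics are 1-Lipschitz in $\|\cdot\|_\infty$, so $\omega(\psi)\le(1-\nu^2)\varepsilon$.

In $\Psi(u,\sigma)$, each threshold has the form $\alpha\sigma f(x/\sigma)$, where $x\ge0$ depends only on $u$. By (6), its derivative in $\sigma$ lies in $[0,2c]$. The rule is thus regular with $K=2c$, and Theorem 2(i) gives the stated constant.

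*Harm.* Almost everywhere the $|z_j|$ are distinct. Let $\Theta_i'$ be the derivative of $\Theta_i$ in $|z_i|$, including any dependence through $\tau$. Almost everywhere, $\partial_i\psi_i\in\{1,\Theta_i'\}$ and $\Theta_i'\le1/2$. Hence $S_i\le1-2\Theta_i'+\Theta_i^2$. Set $F=f(\nu\tau)$.

For the $d-k_\nu$ indices with $|z_i|<\tau$, write $\Theta_i=\alpha f_i$. Then $2\Theta_i'=\alpha(f_i^2-h)$, and (6) gives $f_i\ge f((1+\nu)\tau)\ge\nu F/(1+\nu)$. Therefore
$$S_i\le1+\alpha h-\alpha\nu f_i^2\le1+h-\frac{\alpha\nu^3F^2}{(1+\nu)^2}.$$
For the other $k_\nu$ indices, $\Theta_i=\alpha F$ and $2\Theta_i'\ge-\alpha\nu F^2$, so $S_i\le1+\alpha F^2$.

Since $k_\nu\le\nu^3d/3$ and $\nu\le1/2$, we have $k_\nu\le(d-k_\nu)\nu^3/(1+\nu)^2$. Summing gives $\sum_iS_i\le d(1+h)$, and Lemma 2 applies.

*Gain.* At $z=Z$ we have $0\le\alpha c-\Theta_i\le\varepsilon\tau/2$. By symmetry and Cauchy–Schwarz,
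$$R(0,\mathbf 1)=\mathbb E(|Z_1|-\Theta_1)_+^2\le1-g(\alpha c)+\varepsilon\,\mathbb E[|Z_1|\tau]\le1-\alpha g(c)+\varepsilon\sqrt{\mathbb E\tau^2}.$$
Moreover $k_\nu e^{\tau^2/4}\le\sum_je^{Z_j^2/4}$ and $k_\nu\ge\nu^3d/6$. Jensen's inequality gives $\mathbb E\tau^2\le4\log(\sqrt2\,d/k_\nu)\le4\log(9/\nu^3)$. ∎

### A.6 Proof of Theorem 5

Here $\lambda$ is scalar, $c=\sqrt{h+\varepsilon}$, and implied constants depend only on $d$ and $h$.

**Upper bound.** A convergent rule has $\omega(\psi)\le\varepsilon$, so $\lambda$ is locally Lipschitz away from the origin. Let $\Gamma=\|\nabla\lambda\|_1$. By (5), almost everywhere and for $i\ne l$,
$$|z_i|(\Gamma-|\partial_i\lambda|)\le\varepsilon,\qquad |z_i-z_l|(\Gamma-|\partial_i\lambda|-|\partial_l\lambda|)\le\varepsilon .\tag{7}$$
Apply the first inequality at the two coordinates of largest magnitude. This gives $\Gamma\le2\varepsilon/|z|_{(2)}$, where $|z|_{(2)}$ is the second largest magnitude. Since $\Pr(|Z+\theta|_{(2)}\le x)\le dx^{d-1}$ and $d\ge4$,
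$$\sup_\theta\|\Gamma(Z+\theta)\|_{L^2}=O(\varepsilon).\tag{8}$$

Fix a balanced $\eta$, and choose $m=\lfloor d/2\rfloor$ disjoint pairs of indices with opposite signs. If $t\ge4$ and $\|Z\|_\infty\le\sqrt t$, each pair has $|z_i-z_l|\ge2(t-\sqrt t)$ at $z=Z+t\eta$. Summing the second inequality in (7) over these pairs gives
$$\Gamma(Z+t\eta)\le\frac m{m-1}\cdot\frac{\varepsilon}{2(t-\sqrt t)}.$$

Define $\Lambda(t)=\mathbb E[\lambda(Z+t\eta)\|Z\|_2^2/d]$, and integrate the derivative of $\lambda$ along the line $Z+t\eta$, which almost surely avoids the origin. By (8) and Cauchy–Schwarz, the range $t<4$ and the events $\|Z\|_\infty>\sqrt t$ contribute $O(\varepsilon)$ in total. Thus, for $T\ge4$,
$$G(\psi)\le2\Lambda(0)\le2\Lambda(T)+\frac m{m-1}\,\varepsilon\log T+O(\varepsilon).$$

Take $L=\log(1/\varepsilon)$ and $T=cL^2/\varepsilon$, and put $\bar Z=\langle\eta,Z\rangle/d$. Lemma 1 gives $\mathbb E[\lambda(Z+T\eta)(T+\bar Z)]\le c_1\le2c$. Since $c\ge\sqrt\varepsilon$ and $T\ge L^2/\sqrt\varepsilon$,
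$$\mathbb E\lambda(Z+T\eta)\le\frac2T\Big(2c+\mathbb E(|\bar Z|-T/2)_+\Big)=O(\varepsilon/L^2).$$
It follows that $\Lambda(T)\le L^2\,\mathbb E\lambda(Z+T\eta)+\mathbb E(\|Z\|_2^2/d-L^2)_+=O(\varepsilon)$. Finally, $\log T\sim\log(c/\varepsilon)$ and $m/(m-1)\le1+2/(d-3)$.

**Lower bound.** We need one more lemma.

**Lemma 3.** *Let $\lambda(z)=w(\|z\|_\infty)$ with $w$ continuously differentiable. Then $\omega(\psi)\le2\sup_\tau\tau|w'(\tau)|$. The rule is regular if $\tau^2|w'(\tau)|$ is bounded.*

*Proof.* By symmetry, assume $\tau=\|z\|_\infty\le\tilde\tau=\|\tilde z\|_\infty$. Write $\Delta\psi_i=w(\tilde\tau)\Delta z_i+(w(\tilde\tau)-w(\tau))z_i$. The first term lies between $0$ and $\Delta z_i$. The second has magnitude at most $\int_\tau^{\tilde\tau}t|w'(t)|\,dt$. For regularity, note that $\partial_\sigma\Psi_i=-z_i\tau w'(\tau)$. ∎

Fix $\alpha\in(0,1)$. Set $a=\alpha\varepsilon/4$, $T=c/\varepsilon$ and
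$$w(\tau)=a\log\Big(1+\frac{T^2}{1+\tau^2}\Big).$$
Then $\sup w\to0$, so $w\le1/2$ for small $\varepsilon$. The inequalities $y/(1+y)\le\log(1+y)\le\min\{y,\sqrt y\}$ give
$$\tau|w'|\le2\min\{a,w\},\qquad \tau w\le aT,\qquad \tau^2w\le aT^2 .$$
By Lemma 3, the rule is regular with overshoot at most $\alpha\varepsilon$, and hence convergent. Since $d\ge4$,
$$\sum_iS_i\le d(1-2w)+2\tau|w'|+dw^2\tau^2\le d(1-w+w^2\tau^2).$$
If $h\le\varepsilon$, then $w\tau^2\le1$. If $h>\varepsilon$, then $w\tau\le c/4\le\sqrt h$. In both cases Lemma 2 gives $H\le h$.

Lastly, $w(\tau)\ge2a\log T-a\log(1+\tau^2)$, so
$$G(\psi)=\mathbb E\big[(2-w)w\|Z\|_2^2/d\big]\ge(\alpha-o(1))\,\varepsilon\log(c/\varepsilon).$$
Let $\alpha\to1$. ∎

### A.7 Computations for Section 4

*Limited translation.* Each $\psi_i$ is a nondecreasing 1-Lipschitz function of $z_i$. Thus $\omega=0$, and also $K=b$, $S_i\le1+b^2$ and $G=g(b)$.

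*Pairwise plug-in.* The derivative of $x/(1+x^2)$ has range $[-1/8,1]$, so $\omega\le1/4$. Moving two coordinates infinitesimally in opposite directions from $\sqrt3$ gives equality. The rule is regular because $\partial_\sigma\Psi_i=2z_i^3/(1+z_i^2)^2$ is bounded.

*Shared plug-in.* Lemma 3 gives regularity and $\omega\le1$. For equality, increase the third coordinate of $(1,-1,1,0,\dots,0)$ at unit rate. Then $\psi_1$ and $\psi_2$ change at rates $-1/2$ and $1/2$.

*James–Stein.* Put $a=d-4$. Start from $z_1=-z_2=\sqrt a/2$ and $z_j=\sqrt{a/(2d-4)}$ for $j\ge3$, and increase these last coordinates at unit rate. The weight decreases at rate $\sqrt{(2d-4)/a}$, so $\omega\ge\sqrt{2d-4}$.

Where $\lambda<1$, we have $\sum_iS_i\le d(1-2\lambda)_++4\lambda+a\lambda\le d$. Where $\lambda=1$, we have $\sum_iS_i=\|z\|_2^2\le d$ almost everywhere. Hence $H\le0$ by Lemma 2. Also $dR(0,\mathbf 1)\le d-2a+a^2/(d-2)\le4$, which gives $G\ge1-4/d$.

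*Hard filtering.* The map $\psi$ is discontinuous, so $\omega=\infty$. ∎
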